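# Loss of an Unconditionally Better Allele—How Crossover Can Reverse Selection in Mutation-Free Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*— Consider the canonical genetic algorithm with population size $N$, string length $l$, proportional selection, one-point crossover, and no mutation. Suppose that a one in the first position multiplies fitness by $r>1$, whatever the other bits are, and that this position is initialized by independent fair coins. It is shown that crossover can make the loss of this allele almost certain. Fix $r$ and a positive crossover probability. For all large $N$ and all $l\ge N^3$, the other initial bits can be prescribed so that, on the function $r^{\text{number of ones}}$, the better allele is fixed with probability at most $\exp(-N^{1/(17+\log_2r)})+N^3/l$. With a specially constructed fitness factor on the other bits, the probability also tends to zero from a uniformly random population. Conversely, the probability is always at least $\exp(-15N^{1/(1+\log_2r)}\ln(2rN))$, and without crossover it is at least a positive constant depending only on $r$. The two exponents of $N$ differ, but their ratio tends to one as $r\to\infty$.

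*Index Terms*— Allele loss, crossover, fixation probability, genetic algorithms, Hill–Robertson effect, premature convergence.

## I. INTRODUCTION

A genetic algorithm (GA) without mutation ends in a population of identical strings [1], [2]. Leung, Gao, and Xu [1] studied this process through an exact formula for the probability that an allele disappears in one generation. Their formula favors the allele that holds the larger share of the total fitness, and it does not contain the crossover probability. From it they drew a partial answer to the question of where a GA converges. They also advised fighting premature convergence with larger populations rather than by tuning crossover.

How much of this extends from one generation to a whole run? The most favorable test is a bit whose value one multiplies fitness by the same factor in every string, and whose initial values are fair coins independent of all other bits. A neutral bit initialized in this way ends at one with probability $1/2$. One expects the better allele to do at least as well.

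Earlier work gives reasons for this expectation. For univariate estimation-of-distribution algorithms, Doerr and Zheng [3] proved that the frequency of a bit preferring one stochastically dominates that of a neutral bit. In population genetics, selection at linked loci is known to lower the fixation probability of a favorable allele [4]–[6]. This Hill–Robertson effect is commonly described as a reduced effective population size, which moves the probability toward its neutral value but not past it.

The known failures of selection have other causes. Deceptive functions [7] and hard monotone functions [8] use interactions among the bits concerned. So do the recently discovered stable polymorphisms of infinite haploid populations [9]. Noise can reverse selection when the competing types change the size of the population [10]. We know of no earlier example, at constant population size, in which a randomly placed allele with a constant advantage does worse than a neutral one.

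This paper gives such examples for the mutation-free canonical GA, with a probability of loss tending to one. In the first, the fitness is a product of identical one-bit factors, and the other columns of the initial population are prescribed. In the second, the whole initial population is uniformly random, and the fitness factor on the other bits is specially designed. Both examples depend on the population size. We also prove a lower bound, valid for every fitness factor on the other bits. Together, these results show that the worst-case probability of fixing the better allele lies between two stretched exponentials in the population size.

The idea that recombining populations can carry out computations is due to Arora, Rabani, and Vazirani [11] and to Pudlák [12]. Our lower bound uses a change of measure in the spirit of size-biasing for branching processes [13].

Section II describes the model, and Section III states the results. Section IV presents the construction behind both examples, and Section V lists open questions. The proofs are collected in the Appendix.

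## II. CANONICAL GENETIC ALGORITHMS WITH PRODUCT FITNESS

We use the canonical genetic algorithm (CGA) of [1] with mutation probability zero. A population consists of $N\ge2$ strings in $\{0,1\}^l$, and the fitness $f$ is positive. The $N$ children of a generation are produced independently as follows.

Step 1) Draw two parents independently, with probabilities proportional to fitness.

Step 2) With probability $1-p_c$, copy the first parent. Otherwise choose a cut uniformly from $\{1,\dots,l\}$. Take the positions before the cut from the first parent and the remaining positions from the second.

Almost surely the population eventually consists of copies of one string [1, Theorem 3.2]. Let $q(k)$ be the share of the total fitness of generation $k$ held by strings whose first bit is one. By [1, Theorem 3.3],

$$P\{\text{all first bits of generation }k+1\text{ are one}\mid\text{generation }k\}=q(k)^N. \tag{1}$$

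*Definition 2.1:* Write a string as $(x,u)$, where the *head* $x$ consists of the first $m$ bits and the *background* $u$ consists of the rest. A *product fitness* has the form

$$f(x,u)=h(x)g(u).$$

The initial population has *random heads* if its heads are independent, uniform on $\{0,1\}^m$, and independent of the initial backgrounds. The head of the limiting string is denoted by $x(\infty)$.

The main case is $m=1$ and $h(x)=r^x$ with $r>1$. We write $|u|$ for the number of ones in $u$.

*Remark 2.1:* In the infinite-population model, selection and crossover preserve the independence of a one-bit head from its background. The frequency of the better allele in generation $k$ is therefore $r^k/(1+r^k)$, for every $g$ and $p_c$. The reversal proved below is invisible in that model.

## III. REVERSAL OF SELECTION AND ITS LIMITS

In the first two theorems, $m$ and $h$ are fixed, and $h$ has a unique minimizer $x_*$. We scale $h$ so that $h(x_*)=1$ and put $R=\max h$. Both theorems say that the CGA can be made to *minimize* $h$.

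*Theorem 3.1:* Fix $r>1$ and $0<p_c\le1$, and let $f(x,u)=h(x)r^{|u|}$. For every sufficiently large $N$ and every $l\ge N^3$, there are initial backgrounds such that, with random heads,

$$P\{x(\infty)\ne x_*\}\le\exp\left(-N^{1/(17+\log_2R)}\right)+\frac{N^3}{l}. \tag{2}$$

Taking $h(x)=r^x$ gives an example with no interaction between any of the bits.

*Corollary 3.1:* Fix $r>1$ and $0<p_c\le1$, and let $f(X)=r^{|X|}$. For every sufficiently large $N$ and every $l\ge N^3$, columns $2,\dots,l$ of the initial population can be prescribed so that the following holds. If the first column consists of independent fair coins, then

$$P\{x(\infty)=1\}\le\exp\left(-N^{1/(17+\log_2r)}\right)+\frac{N^3}{l}.$$

*Remark 3.1:* In this example $q(0)\to r/(1+r)>1/2$ in probability. The one-generation criterion of [1, Corollary 3.2] thus points to allele one, while the run almost always ends at allele zero. Polynomial string lengths make the bound polynomially small. The stretched-exponential bound uses correspondingly long strings.

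If the background bits may interact with each other, nothing in the initial population needs to be prescribed.

*Theorem 3.2:* Fix $0<p_c\le1$ and let $l=N^2$. There are positive functions $g_N$ such that the CGA with fitness $h(x)g_N(u)$, started from $N$ independent uniformly random strings, satisfies

$$\lim_{N\to\infty}P\{x(\infty)=x_*\}=1.$$

The next theorem limits the strength of any such example for a single bit.

*Theorem 3.3:* Let $m=1$ and $f(x,u)=r^xg(u)$ with $r>1$. For all $N\ge2$, $l$, $p_c$, positive $g$, and initial backgrounds, the CGA with random heads satisfies

$$P\{x(\infty)=1\}\ge\exp\left(-15N^{1/(1+\log_2r)}\ln(2rN)\right). \tag{3}$$

*Remark 3.2:* The proof uses only that each position is inherited from one of two parents, according to a mask drawn independently of the strings. The bound therefore also holds for uniform and multipoint crossover.

Without crossover, the probability cannot tend to zero.

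*Theorem 3.4:* In the setting of Theorem 3.3, let $p_c=0$, and let $\zeta>0$ solve $\zeta=\sqrt r\,(1-e^{-\zeta})$. Then

$$P\{x(\infty)=1\}\ge\frac{1-e^{-\zeta}}{2(1+\sqrt r)}.$$

*Definition 3.1:* Let $P_N^*(r,p_c)$ be the infimum of $P\{x(\infty)=1\}$ over all $l$, $g$, and initial backgrounds in the setting of Theorem 3.3.

Letting $l\to\infty$ in Corollary 3.1 and applying Theorems 3.3 and 3.4 gives the following dichotomy.

*Corollary 3.2:* Fix $r>1$. Then $\inf_NP_N^*(r,0)>0$. For every fixed $p_c>0$ and all sufficiently large $N$,

$$N^{1/(17+\log_2r)}\le-\ln P_N^*(r,p_c)\le15N^{1/(1+\log_2r)}\ln(2rN).$$

The same statements hold if the infimum is restricted to $g(u)=r^{|u|}$.

*Remark 3.3:* Formula (1) is independent of $p_c$, but the probability of losing an allele during a whole run is not. Moreover, for fixed $p_c>0$, enlarging the population cannot protect the better allele uniformly over problems, since the worst case tends to zero. This is not a statement about enlarging the population on one fixed problem.

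## IV. THE ASSEMBLY CONSTRUCTION

The second parent of a child is selected partly for its head, although that head is then discarded. A good head therefore helps to build children that carry other heads. We arrange $K$ competing assembly lines, one for each of $K$ initial individuals. Line $i$ passes on the head of individual $i$, but it is supplied mostly by strings carrying the other $K-1$ heads. The line with the worst head has the best suppliers.

Let $K\ge2$ and $B=2^b\ge2$ be powers of two, and put $M=KB=2^t$. For $n\ge1$, let $\nu(n)$ be the exponent of the largest power of two dividing $n$.

*Definition 4.1:* The *sources* are the *founders* $1,\dots,K$ and the *parts* $v=(i,n)$, where $1\le i\le K$ and $0\le n<M$. Part $(i,n)$ belongs to *line* $i$, and $v+d$ denotes $(i,n+d)$. The part is *leading* if $B\mid n$. Put

$$A(v)=\begin{cases}\{i\},&v\text{ leading},\\ \{1,\dots,K\}\setminus\{i\},&\text{otherwise.}\end{cases}$$

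A string is divided into segments $0,\dots,G$ by $G=K(2M-1)$ *gaps*. Gap $k$ lies between segments $k-1$ and $k$, and the head lies in segment $0$. First come the *entry gaps*, one for each part. They are followed by the *chain gaps*, one for each part $(i,n)$ with $n\ge1$, in lexicographic order.

Each source $\sigma$ has an integer profile $\phi_\sigma(k)$, $0\le k\le G+1$, defined as follows.

a) At the entry gap of $v$, put $\phi_v=-1$. For a founder $j$, put $\phi_j=2t+3$ if $j\in A(v)$, and $\phi_j=2t+2$ otherwise.

b) At the chain gap of $v=(i,n)$, put $\phi_{v-1}=t+1-\nu(n)$ and $\phi_v=-(t+1-\nu(n))$.

c) All other values, including those at $k=0$ and $k=G+1$, are zero.

*Definition 4.2:* A *mosaic* is a sequence $(\sigma_0,\dots,\sigma_G)$ of sources, one for each segment. Its *score* is

$$\sum_{k=0}^G[\phi_{\sigma_k}(k+1)-\phi_{\sigma_k}(k)]=\sum_{k=1}^G[\phi_{\sigma_{k-1}}(k)-\phi_{\sigma_k}(k)]. \tag{4}$$

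The $k$th term on the right is the *gain* at gap $k$. A source is identified with its constant mosaic, which has score zero.

Let $0\le s\le t$, let $v=(i,n)$ with $2^s\mid n$, and let $j\in A(v)$. The mosaic $[j,v]_s$ starts with $j$, switches to $v$ at the entry gap of $v$, and then switches to $v+1,\dots,v+2^s-1$ at their chain gaps. These are the mosaics of *level* $s$.

All mosaics of level $s$ have the same score $V_s$, where

$$V_0=2t+4,\qquad V_{s+1}=2V_s-V_0+2(t+1-s).$$

In particular, $V_{s+1}\ge V_s+4$ for $s<t$.

*Lemma 4.1:*

1) Crossing two sources at a gap gives score at most $V_0$. Equality holds exactly when the parents are, in order, a founder $j\in A(v)$ and a part $v$, and the gap is the entry gap of $v$. The child is then $[j,v]_0$.

2) For $s<t$, crossing two mosaics of level $s$ at a gap gives score at most $V_{s+1}$. Equality holds exactly when the parents are, in order, $[j,v]_s$ and $[j',v+2^s]_s$, where $v=(i,n)$ and $2^{s+1}\mid n$, and the gap is the chain gap of $v+2^s$. The child is then $[j,v]_{s+1}$.

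Suppose that selection strongly favors the highest score present. Then the parents chosen from generation $s+1$ are of level $s$. Let $z_j$ be the value of $h$ on the head of founder $j$, and put $S_p=\sum_jz_j^p$. If sampling error is ignored, the selection probabilities are proportional to the weights

$$w_0(j,v)=z_j^2,\qquad w_{s+1}(j,v)=z_j\,w_s(j,v)\sum_{j'\in A(v+2^s)}w_s(j',v+2^s). \tag{5}$$

For $s<b$, the part $v+2^s$ in (5) is not leading. Induction therefore gives, for $v$ in line $i$ and $s\le b$,

$$w_s(j,v)=z_j^{s+2}\prod_{0<d<2^s}\left(S_{\nu(d)+2}-z_i^{\nu(d)+2}\right). \tag{6}$$

At level $b$ we have $j=i$. A better head then raises $b+2$ factors in (6) and lowers $2^b-1$ of them. This imbalance produces the reversal. The Appendix realizes the construction in binary strings and controls the sampling error.

## V. CONCLUSION

In the mutation-free CGA, an allele can have a constant advantage in every string, start independently of all other bits, and still be lost with probability tending to one. With prescribed backgrounds, this happens even when fitness is a product of identical one-bit factors. For a fixed advantage, the worst-case probability of fixing the allele is bounded away from zero without crossover. At every fixed positive crossover probability, it lies between two stretched exponentials in $N$. The examples are asymptotic worst cases and do not describe typical runs.

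Two questions remain open.

1) What is the exact exponent in Corollary 3.2, and can a stretched-exponential upper bound be obtained with strings of polynomial length?

2) Can reversal occur when fitness is a product of one-bit factors and the entire initial population is also uniformly random? Corollary 3.1 and Theorem 3.2 each meet one of these two requirements.

## APPENDIX

In the proofs of Theorems 3.1 and 3.2, a founder $i$ and its line are *light* if $z_i=1$ and *heavy* if $z_i>1$. Put

$$\delta=\min_{x\ne x_*}h(x)^2-1,\qquad\theta=1-\frac{\delta}{KR^2}.$$

For a heavy founder $i$,

$$\frac{S_2-z_i^2}{S_2-1}\le\theta. \tag{7}$$

### 1) Proof of Lemma 4.1

A child of two sources has at most one nonzero gain. At an entry gap this gain is at most $2t+4$, with equality exactly as stated. At a chain gap it is at most $2t+2$. This proves part 1).

For part 2), first let the cut be at an entry gap $k$. For a mosaic of level $s$, sum the left side of (4) over the segments before gap $k$. The sum is $2t+2$ or $2t+3$ if the mosaic has not switched before gap $k$, and it is $2t+4$ otherwise. Exchanging prefixes thus gives score at most $V_s+2<V_{s+1}$.

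Now let the cut be at the chain gap of $v'=(i',n')$. All switches of the parents have positive gains. The child inherits only one entry switch, so its inherited gains total at most $2V_s-V_0$. In the new gain at the cut, the first parent contributes positively only if it supplies $v'-1$. The second contributes positively only if it supplies $v'$.

If $\nu(n')<s$, a parent that contributes positively has its own switch at this gap. That switch is not inherited, and its gain is twice the contribution. The child's score is then at most $2V_s-V_0<V_{s+1}$.

If $\nu(n')\ge s$, the new gain is at most $2(t+1-s)$. Equality requires that $\nu(n')=s$, that the first parent contain $v'-1$, and that the second contain $v'$. This is the stated case. In it, all chain switches of both parents are inherited. ∎

### 2) Proof of Theorem 3.1

**a) Parameters and strings.** Put $\rho=\log_2R$. Let $K$ be the largest power of two not exceeding $N^{1/(\rho+16.5)}$, and set

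$$a=\lceil\log_2(K\ln^2K)\rceil,\quad b=a+\lceil\rho\rceil+2,\quad D=\lceil K/\ln r\rceil,\quad\eta=\frac1{8M}.$$

Then $M=K^{2+o(1)}$ and $R^b=K^{\rho+o(1)}$. Call a probability *negligible* if it is at most $N^{O(1)}e^{-\Omega(K)}$, with constants depending only on $h$, $r$, and $p_c$. For large $N$, a negligible probability is smaller than the first term of (2).

Segment $k$ of source $\sigma$ consists of

$$D\,[4t+4+\phi_\sigma(k+1)-\phi_\sigma(k)]$$

ones, padded with zeros to length $D(8t+8)$. Segment $0$ also contains the head. Segment $G$ has $\lfloor\log_r(N/K)\rfloor$ further bits, which are ones in founders and zeros in parts. These bits give founders a fitness factor $\omega\in(N/(rK),N/K]$.

Every gap consists of $L$ zeros, with $L$ as large as the length $l$ permits. The fewer than $G$ remaining positions are zeros appended to segment $G$. At most $K^{4+o(1)}\le N$ positions lie outside the gaps. Each gap is therefore cut with the same probability

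$$c=p_cL/l\ge p_c/(4KM).$$

The initial population has one copy of each founder's background. The other $N-K$ individuals are divided as evenly as possible among the parts. By (4), the fitness of a mosaic is proportional to $h(\text{head})\,r^{D\cdot\text{score}}$, with an extra factor $\omega$ if its last source is a founder.

**b) An auxiliary process.** Modify the CGA in two ways. First, replace a cut outside the gaps by copying the first parent. Second, in generation $s+1$, for $0\le s\le t$, allow only individuals of level $s$ to be selected. If there are none, stop.

By Lemma 4.1, every other individual of generation $s+1$ has score at most $V_s-1$. Its fitness is at most $RNe^{-K}$ times that of any individual of level $s$. The two processes can thus be coupled to agree until generation $t+2$ or until the stop, except with probability

$$(t+2)N^2/l+2(t+2)RN^3e^{-K}.$$

The first term is at most $N^3/l$, and the second is negligible. From now on we consider the auxiliary process.

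**c) Normalized counts.** Let $Z_v$ be the sum of $h(\text{head})$ over the initial copies of part $v$. Put $\bar Z=\bar h\,(N-K)/(KM)$, where $\bar h$ is the average of $h$. By Hoeffding's inequality, except with negligible probability,

$$e^{-\eta}\le Z_v/\bar Z\le e^{\eta}\quad\text{for all }v.$$

The probability $(1-2^{-m})^K$ that no founder is light is also negligible. Condition on an initial population that avoids both exceptions.

Let $C_s(j,v)$ count the individuals $[j,v]_s$ in generation $s+1$. Put $W=\omega S_1+\sum_vZ_v\le2RN$. Let $\kappa_s=S_{s+2}-1$ for $s<b$, and $\kappa_s=1$ for $s\ge b$. Define recursively

$$F_s(j,v)=\frac{z_jC_s(j,v)}{\lambda_s},\qquad F_s(v)=\sum_{j\in A(v)}F_s(j,v),\qquad H_s=\sum_vF_s(v),$$

$$\lambda_0=\frac{Nc\,\omega\bar Z}{W^2},\qquad\lambda_{s+1}=\frac{Nc\,\kappa_s}{H_s^2}.$$

Given the preceding generation, $\lambda_s$ is known and the counts $C_s(j,v)$ are cells of a multinomial distribution. Let $\mu_s(j,v)$ be the conditional mean of $F_s(j,v)$. Lemma 4.1 gives

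$$\mu_0(j,v)=z_j^2\frac{Z_v}{\bar Z},\qquad\mu_{s+1}(j,v)=\frac{z_jF_s(j,v)F_s(v+2^s)}{\kappa_s}. \tag{8}$$

Call level $s$ *regular* if all its mosaics satisfy

$$F_s(j,v)\le e^\eta\max\{\mu_s(j,v),1/K\},$$

and also $F_s(j,v)\ge e^{-\eta}\mu_s(j,v)$ whenever $\mu_s(j,v)\ge1/K$.

Suppose that $\lambda_s\ge K^2M^2$. Then the value $1/K$ corresponds to a count of at least $KM^2/R$. Chernoff's bounds give failure probability $\exp(-\Omega(\eta^2KM^2))=e^{-\Omega(K)}$ for each of the at most $K^2M$ mosaics. Thus level $s$ is regular except with negligible conditional probability. This applies to level zero, since $\lambda_0=\Omega(N/(K^3M^2))\ge K^2M^2$.

**d) Consequences of regularity.** Put

$$y_s(j,v)=F_s(j,v)/z_j^{s+2},\qquad\varepsilon_s=(3\cdot2^s-1)\eta.$$

Then $\varepsilon_{s+1}=2\varepsilon_s+\eta$ and $e^{\varepsilon_s}<2$. We claim that, if levels $0,\dots,s$ are regular, then

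$$e^{-\varepsilon_s}\le y_s(j,v)\le e^{\varepsilon_s}\quad\text{in light lines}, \tag{9}$$

$$y_s(j,v)\le\max\{e^{\varepsilon_s}\theta^{\lfloor2^{s-1}\rfloor},\,2/K\}\quad\text{in heavy lines, if }s\le b, \tag{10}$$

$$F_s(v)\le2/K\quad\text{in heavy lines, if }s\ge b. \tag{11}$$

The case $s=0$ follows from (8). For $s<b$ and $v$ in line $i$, (8) reads

$$\frac{\mu_{s+1}(j,v)}{z_j^{s+3}}=y_s(j,v)\cdot\bar y\cdot\frac{S_{s+2}-z_i^{s+2}}{S_{s+2}-1},$$

where $\bar y$ is a weighted average of the numbers $y_s(j',v+2^s)$, $j'\ne i$. The last factor equals one in a light line. In a heavy line it is at most one, and for $s=0$ it is at most $\theta$ by (7). Regularity now gives (9) and (10) by induction up to level $b$.

For $s\ge b$, all parts indexing mosaics of level $s$ are leading, and

$$\mu_{s+1}(i,v)=z_iF_s(v)F_s(v+2^s). \tag{12}$$

This extends (9) to the remaining levels.

To prove (11), consider a heavy line. For $a\le s\le b$ and large $K$, we have $\theta^{2^{s-1}}\le\exp(-\delta\ln^2K/(2R^2))\le1/K$. Hence (10) gives $y_s\le2/K$ in this range. For a leading part $v$, it follows that

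$$F_a(v)\le2R^{a+2}/K\le K^\rho,$$

$$F_{s+1}(v)\le\max\{(4R/K)F_s(v),\,2/K\}\qquad(a\le s<b).$$

Since $b-a=\lceil\rho\rceil+2$, we obtain (11) at level $b$. It persists by (12), because $4R/K^2\le1/K$. The claim is proved.

These bounds imply $F_s(v)\le2S_{s+2}\le4\kappa_s$ for $s<b$, and $F_s(v)\le2$ for $s\ge b$. Thus $H_s\le4KM\kappa_s$. Since $\kappa_s\le KR^{b+1}$,

$$\lambda_{s+1}\ge\frac{Np_c}{64K^4M^3R^{b+1}}\ge K^{6.5-o(1)}\ge K^2M^2.$$

By (9), the process has not stopped. Step c) therefore applies to the next level. By induction, all levels $0,\dots,t$ are regular except with negligible probability.

**e) Extinction of the heavy lines.** Fix a heavy line $i$. For $b\le s\le t$, let $\Pi_s$ be the product of $F_s(v)$ over the $M/2^s$ parts $v=(i,n)$ with $2^s\mid n$. Put $\Pi_s=0$ if the process has stopped.

For distinct cells of a multinomial distribution, the expected product of the counts is at most the product of their expectations. Hence (12) gives

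$$E[\Pi_{s+1}\mid\text{generations up to }s+1]\le R^{M/2^{s+1}}\Pi_s.$$

If levels $0,\dots,b$ are regular, then $\Pi_b\le(2/K)^K$ by (11). Therefore

$$E[\Pi_t;\ \text{levels }0,\dots,b\text{ regular}]\le(2R/K)^K.$$

If all levels are regular, a light line has $F_t\ge1/2$, which forces $\lambda_t\le2N$. The presence of a level-$t$ individual of line $i$ then implies $\Pi_t\ge1/(2N)$. By Markov's inequality, this happens with probability at most $2N(2R/K)^K$. The sum over the heavy lines is negligible.

Outside the exceptional events, all parents of generation $t+2$ have head $x_*$. The same is then true of all later individuals of the CGA, which proves (2). ∎

### 3) Proof of Theorem 3.2

Fix a large power of two $K$, and take $B=K^2$. For large $K$,

$$R^{b+3}\theta^{B/2}\le\tfrac12. \tag{13}$$

We first let $N\to\infty$ with $K$ fixed.

**a) The fitness.** Give the sources distinct binary names of equal length. Each segment contains a field of this length. A string *spells* a mosaic if its fields hold the corresponding names. A uniform string spells any given mosaic with the same probability $\gamma>0$, which does not depend on $N$.

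Segment $0$ also contains a *front tag*, and segment $G$ contains a *rear tag*. A tag is *on* if all its bits are ones. The rear tag has length $\lfloor\frac12\log_2N\rfloor$. The front tag has a length $d$ for which

$$\tfrac12K^{-2/3}<N\gamma2^{-d}\le K^{-2/3}.$$

Define

$$g_N(u)=\begin{cases}N,&u\text{ spells a founder and its front tag is on},\\ \sqrt N,&u\text{ spells a part and its rear tag is on},\\ N^{3s+4},&u\text{ spells a mosaic of level }s\text{ and both tags are on},\\ N^{-3},&\text{otherwise.}\end{cases}$$

We call an individual a founder, a part, or of level $s$ only when the required tags are on.

The $K$ chain gaps of the parts $(i,M/2)$ have length $K^3N$. All other gaps have a common length, as large as $l=N^2$ permits. Any remaining positions are appended to segment $G$. Only $O(\log N)$ positions lie outside the gaps. Thus, with probability $1-o(1)$, all cuts made up to generation $t+2$ fall in gaps.

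**b) The initial population.** The expected number of initial individuals of any level is $O(N^{-1/2})$. With probability $1-o(1)$, each part has $\Theta(\sqrt N)$ copies and total fitness $\Theta(N)$. The ratio of the total fitnesses of any two parts tends to one in probability.

The probability that some founder has two or more copies is at most $K\cdot K^{-4/3}$. The number of founder individuals with head $x_*$ is binomial with mean at least $2^{-m-1}K^{1/3}$. Hence, except with probability at most $\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$, no founder is repeated and at least two founders are light. Work on this event, and put $z_j=0$ for absent founders.

**c) Levels below $t$.** With probability $1-o(1)$, all parents of generation one are founders or parts. We proceed by induction on $s\le t-1$.

By Lemma 4.1, generation $s+1$ contains no level above $s$, and level $s$ arises only by the crossings described there. These crossings give children with both tags on. They use gaps whose common cut probability is bounded away from zero. Once level $s$ is present, the chance that any of the next $2N$ parents is of another kind is $O(1/N)$.

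The law of large numbers therefore shows that the selection probability of $[j,v]_s$ differs from $w_s(j,v)/\sum w_s$ by $o(1)$ in probability, with $w_s$ as in (5). The denominators are positive because two founders are light.

By (6), the lines of absent founders have weight zero at level $b$. All light lines have the same weight there. By (6) and (7), a heavy weight at level $b$ is at most $R^{b+2}\theta^{B/2}$ times a light weight. From level $b$ on, the weights in line $i$ obey $w_{s+1}=z_iw_s^2$. By (13), the ratio of a heavy weight to a light weight at level $t-1$ is thus at most $2^{-K/2}$.

There are $2K$ mosaics of level $t-1$. Up to $o(1)$, each light one is selected with probability at least $1/(2K)$, and each heavy one with probability at most $2^{-K/2}$.

**d) The last level.** Each gap that completes a line is cut with probability $p_cK^3/N$. The probability that no light individual of level $t$ is produced is therefore at most $e^{-p_cK/4}+o(1)$. The probability that some heavy one is produced is at most $K^42^{-K}+o(1)$. If neither event occurs, then with probability $1-o(1)$ all parents of generation $t+2$ have head $x_*$. Thus

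$$\limsup_{N\to\infty}P\{x(\infty)\ne x_*\}\le\epsilon_K+e^{-p_cK/4}+K^42^{-K}.$$

Letting $K$ grow sufficiently slowly with $N$ proves the theorem. ∎

### 4) Proof of Theorem 3.3

We prove, for every integer $t\ge0$, that

$$P\{x(\infty)=1\}\ge(2rN)^{-14\cdot2^t}\exp(-Nr^{-t-1}). \tag{14}$$

To deduce (3), put $\alpha=1/(1+\log_2r)$ and choose $t$ with $2^t\le N^\alpha<2^{t+1}$. Then $Nr^{-t-1}\le N^\alpha$.

Condition on the initial backgrounds and on all crossover decisions and cuts. Order the two parents of each child so that the first supplies the head. Write $z_j=r^{x_j}$, where $x_j$ is the head of initial individual $j$.

A *pedigree* specifies the two parents of each individual up to some generation. It determines, regardless of the heads, the *state* $(u,j)$ of each individual. Here $u$ is the background, and the *origin* $j$ is the initial individual from which the head descends. The fitness in this state is $z_jg(u)$.

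**a) Fixing the fitness scale.** We successively define numbers $g_0,\dots,g_t$ and *pin* certain individuals, meaning that we prescribe their parents. Call an individual of generation $k$ *viable* if its background satisfies $g(u)\ge g_k/(rN^2)$.

At stage $k$, consider the pedigrees up to generation $k$ that respect the existing pins and use only viable parents. Let $g_k$ be the largest value of $g$ that occurs in generation $k$ of any such pedigree. Choose a pedigree and an individual attaining it. Pin this individual and its ancestors, except those in generation zero, to the parents they have in the chosen pedigree. A pedigree for the next stage exists, since the chosen individual can serve as both parents of every child.

Fewer than $2^{t+1}$ individuals are pinned in all. Their states are fixed, and their parents are viable. In any pedigree that respects all pins and uses only viable parents, the maximum of $g$ in generation $k$ is exactly $g_k$. Let $J$ be the set of origins of the pinned individuals, so that $|J|<2^{t+1}$.

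**b) An auxiliary law.** For an individual of generation $k$ in state $(u,j)$, put $\psi=z_jg(u)/g_k$ if it is viable, and $\psi=0$ otherwise. Let $T_k$ be the sum of $\psi$ over generation $k$.

Define a law $\tilde P$ on heads and pedigrees up to generation $t$ as follows. The heads indexed by $J$ are ones, and the others are fair coins. Pinned individuals receive their prescribed parents. Every other parent is drawn with probability $\psi/T_k$.

By a), we have $1\le T_k\le rN$ under this law. The true total fitness of generation $k$ is at most $rNg_k$. It is also at most $g_k(T_k+1/N)\le g_kT_k(1+1/N)$.

Each pinned choice of a parent thus has true probability at least $(r^2N^3)^{-1}$. Every other choice has true probability at least $(1+1/N)^{-1}$ times its auxiliary probability. Let $\beta$ be the share of $T_t$ held by allele one, so that $q(t)\ge\beta/(1+1/N)$. By (1),

$$P\{x(\infty)=1\}\ge2^{-2^{t+1}}(r^2N^3)^{-2^{t+2}}e^{-(2t+1)}\,\tilde E[\beta^N]. \tag{15}$$

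**c) Clearing the denominators.** Put

$$\Phi=\prod_{k=0}^tT_k^{2^{t-k}},\qquad1\le\Phi\le(rN)^{2^{t+1}}.$$

Let $\beta_j$ be the share of $T_t$ held by individuals of origin $j$. We claim that, for $j\notin J$, $\tilde E[\Phi\beta_j\mid z]$ is a polynomial in $z$ with nonnegative coefficients that is divisible by $z_j^{t+1}$.

We use downward induction on $k$. Consider the conditional expectation of

$$\beta_j\prod_{k'=k}^tT_{k'}^{2^{t-k'}},$$

given $z$ and the states in generation $k$. We show that it is a finite sum of terms, each attached to a fixed list of $2^{t-k}$ individuals of generation $k$, with repetitions allowed, such that:

- the term is a polynomial in $z$ whose coefficients are nonnegative functions of the listed states;
- it is divisible by $z_j^{t-k+1}$;
- it vanishes unless the first listed individual has origin $j$.

For $k=t$, this holds because $\beta_jT_t$ is the sum of $\psi\cdot1\{\text{origin}=j\}$ over generation $t$.

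Take a term for generation $k+1$. Its list has $n=2^{t-k-1}$ entries; let $n'$ be the number of distinct unpinned individuals among them. The states of pinned individuals are constants. If the first entry is pinned, the term vanishes, since $j\notin J$.

Otherwise, average over the parents of the $n'$ unpinned individuals. This gives $T_k^{-2n'}$ times a sum over the choices of $2n'$ parents, with each choice weighted by the product of their values of $\psi$. Multiply by $T_k^{2n}$, and expand the remaining factor $T_k^{2n-2n'}$ as a sum of products of $\psi$.

Each resulting term has nonnegative coefficients and involves a list of $2n$ individuals of generation $k$. List first the first parent of the formerly first individual. The term vanishes unless this parent has origin $j$, and in that case its $\psi$ supplies another factor $z_j$. This completes the induction. The states in generation zero are fixed, so the claim follows.

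**d) Conclusion.** By the claim, changing $z_j$ from $1$ to $r$ multiplies $\tilde E[\Phi\beta_j\mid z]$ by at least $r^{t+1}$. Hence

$$\tilde E[\Phi\beta_j;\ x_j=0]\le\frac{\tilde E[\Phi\beta_j]}{1+r^{t+1}}.$$

This also holds for $j\in J$, where the left side is zero.

Let $Q$ be the law with density $\Phi/\tilde E[\Phi]$ relative to $\tilde P$. Summing over $j$ gives $E_Q[\beta]\ge(1+r^{-t-1})^{-1}$. By the bounds on $\Phi$ and Jensen's inequality,

$$\tilde E[\beta^N]\ge(rN)^{-2^{t+1}}E_Q[\beta^N]\ge(rN)^{-2^{t+1}}\exp(-Nr^{-t-1}).$$

Substitute this into (15). Since $2t+1\le2^{t+1}$ and $4e^2r^{10}N^{14}\le(2rN)^{14}$, we obtain (14). ∎

### 5) Proof of Theorem 3.4

Condition on the initial backgrounds, and scale $g$ so that its maximum over them is one. Fix an individual attaining this maximum. With probability $1/2$ its head is one; condition on this event. No new strings arise when $p_c=0$. Thus all fitness values are at most $r$, and those of strings with head zero are at most one.

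Let $n_k$ count the copies of the chosen string in generation $k$, and let $\bar f_k$ be the mean fitness. Let $\tau$ be the first time at which $n_k=0$ or $\bar f_k>\sqrt r$. This time is almost surely finite, since the population becomes homogeneous.

For $k<\tau$, the count $n_{k+1}$ is conditionally binomial with mean at least $\sqrt r\,n_k$. Therefore

$$E[e^{-\zeta n_{k+1}}\mid\text{generation }k]\le\exp\left(-\sqrt r\,n_k(1-e^{-\zeta})\right)=e^{-\zeta n_k}.$$

Optional stopping gives $P\{n_\tau=0\}\le e^{-\zeta}$. So $\bar f_\tau>\sqrt r$ with probability at least $1-e^{-\zeta}$.

The conditional mean of $\bar f_{k+1}$ is $\sum f^2/\sum f\ge\bar f_k$, where the sums run over generation $k$. Thus $\bar f_k$ is a bounded submartingale. On the event $\bar f_\tau>\sqrt r$,

$$\sqrt r\le E\left[\lim_k\bar f_k\;\middle|\;\text{generation }\tau\right]\le1+(r-1)P\{x(\infty)=1\mid\text{generation }\tau\}.$$

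The last probability is therefore at least $1/(1+\sqrt r)$. Multiplying the three probabilities proves the theorem. ∎
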